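\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\usepackage[colorlinks=true]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathbf d}
\newcommand{\es}{\mathbf e_s}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\Ot}{\widetilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Personalized PageRank computation in time linear in $1/\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

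\begin{abstract}
We consider the local computation of Personalized PageRank (PPR) on an
undirected, unweighted graph under the $\eps$-error guarantee of Andersen,
Chung, and Lang. For teleportation parameter $\alpha$, their algorithm takes
$O(1/(\alpha\eps))$ time. Li, Xu, Yang, and Zhou recently achieved
$\eps^{-1-o(1)}$ using idealized SDDM solves, and $\Omega(1/\eps)$ is
necessary. We give a Las Vegas algorithm, with no idealized solver, whose
expected time is $O(\eps^{-1}\log^{c}(2\min\{1/\alpha,1/\eps\}))$ for an
absolute constant $c$. It thus has exactly linear dependence on $1/\eps$
together with polylogarithmic dependence on $1/\alpha$. We also show that a
single computation in $\Ot(1/\eps)$ time gives the same guarantee for the
$t$-step random walk for all $t$ at once, and hence for PPR at every $\alpha$
and the heat kernel at every time.
\end{abstract}
\maketitle

\section{Introduction}

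Personalized PageRank (PPR) is a standard measure of proximity in graphs.
Start a random walk at a seed $s$, and stop it before each step with
probability $\alpha$. The PPR vector $\pi_s$ is the distribution of the vertex
where it stops. PPR originated in web search~\cite{JW03} and is a central
primitive of local graph clustering~\cite{ACL07}, where $\alpha$ can be very
small.

The Push algorithm of Andersen, Chung, and Lang~\cite{ACL07} approximates
$\pi_s$ in $O(1/(\alpha\eps))$ time. Fountoulakis et al.~\cite{FRSCM19} recast
the task as $\ell_1$-regularized optimization, and Fountoulakis and
Yang~\cite{FY22} asked whether it can be accelerated. A series of papers
reduced the dependence on $\alpha$~\cite{MWP23,WY26,CWY26,Zho26}. The closest
to ours is that of Li, Xu, Yang, and Zhou~\cite{LXYZ26}, who removed this
dependence at the price of a subpolynomial factor in $1/\eps$; see
Table~\ref{tab}. Cui, Wei, and Yang~\cite{CWY26} observe that such a factor can
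make an algorithm slower than Push, and they leave a nearly linear bound open.
In fact, every improvement in the table gives up the linear dependence on
$1/\eps$ that Push has. This leads to the question: \emph{can the factor
$1/\alpha$ be made polylogarithmic at no cost in $\eps$?}

\begin{table}[h]
\centering
\caption{Running times under the ACL guarantee. In this table, $\Ot$ hides
powers of $\log(1/(\alpha\eps))$.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
Method & Complexity\\
\midrule
\cite{ACL07} & $O(1/(\alpha\eps))$\\
\cite{MWP23} & $O(\eps^{-3})$\\
\cite{WY26} & $\Ot(\eps^{-2})$\\
\cite{CWY26,Zho26} & $\Ot(\min\{\eps^{-2},1/(\sqrt\alpha\,\eps)\})$\\
\cite{LXYZ26} & $\eps^{-1}\exp\bigl(O(\sqrt{\log(1/\eps)\log\log(1/\eps)})\bigr)$\\
\midrule
\textbf{This work} & $O(\eps^{-1}\log^c(2\min\{1/\alpha,1/\eps\}))$\\
\textbf{Lower bound} & $\Omega(\eps^{-1})$\\
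\bottomrule
\end{tabular}
\end{table}

\begin{definition}[ACL $\eps$-error guarantee]
A vector $\hat p$ approximates a vector $p$ with ACL error $\eps$ if
$|\hat p(u)-p(u)|\le\eps d_u$ at each vertex $u$, where $d_u$ is the degree of
$u$.
\end{definition}

On a star, such an approximation of $\pi_s$ can require $\Omega(1/\eps)$
nonzero entries~\cite{LXYZ26}. Our main result matches this dependence on
$\eps$.

\begin{theorem}[Main result]\label{thm:main}
There are an absolute constant $c$ and a Las Vegas algorithm that, given $s$,
$\alpha\in(0,1)$ and $\eps\in(0,1]$, approximates $\pi_s$ with ACL error $\eps$
in expected time
\[
 O\Bigl(\frac1\eps\,\log^c\Bigl(2\min\Bigl\{\frac1\alpha,\frac1\eps\Bigr\}\Bigr)\Bigr).
\]
The output has support volume at most $32/\eps$, and it is the exact PPR vector
of $\es-r$ for some $r$ with $0\le r_u\le\eps d_u$ at every vertex.
\end{theorem}

Up to a constant factor, this is at most every upper bound in Table~\ref{tab},
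for all $\alpha$ and $\eps$. The second term of the minimum gives a nearly
linear bound independent of $\alpha$. The first gives a bound with no factor of
$\log(1/\eps)$ at all. For example, if $1/\alpha$ is polylogarithmic in
$1/\eps$, the time is $\eps^{-1}(\log\log(1/\eps))^{O(1)}$. The last sentence
of the theorem is the form of the guarantee used for clustering
in~\cite{ACL07}.

Our second result extends the guarantee from one PPR vector to all diffusions
from the seed. Let $P$ be the transition matrix of the simple random walk.

\begin{theorem}[All diffusions at once]\label{thm:all}
Given $s$ and $\eps$, one can compute $q=O(\log^2(2/\eps))$ vectors
$v_1,\dots,v_q$ in expected time $O(\eps^{-1}\log^{O(1)}(2/\eps))$ such that,
for every integer $t\ge0$, the vector $\sum_k\gamma_k(t)v_k$ approximates
$P^t\es$ with ACL error $\eps$. The coefficients $\gamma_k(t)$ do not depend on
the graph, and they can be computed in $q^{O(1)}\log(t+2)$ operations.
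\end{theorem}

Averaging over $t$ gives the same guarantee for every distribution of the walk
length, including the heat kernel and the lazy walk. For PPR, the averaged
coefficients take $O(q)$ operations for any $\alpha$, which may be chosen after
the computation. By comparison, the bounds for truncated walks~\cite{ST13} and
heat kernel push~\cite{KG14} grow at least linearly with the walk length.

The exponent $c$ is large, and we have not optimized it. We do not achieve
$O(1/\eps)$ time uniformly in $\alpha$, nor do we retain the $O(1/\eps)$ query
count of Push.

\subsection{Overview of our method}

Like~\cite{WY26,CWY26,LXYZ26}, we alternate between discovering vertices and
solving on the discovered set, and we bound the support by retaining residual
on it. We also lower the residual threshold gradually, as in the continuation
method of~\cite{Zho26}. The difference lies in discovery. We release particles
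from the current residual, and a particle stops when it reaches an undiscovered
vertex. This is a form of internal diffusion-limited
aggregation~\cite{LBG92}.

Independent walks would be too slow, so our particles share long segments. A
segment of length $2^{j+1}$ is formed by joining two segments of length $2^j$
through a random matching at their common endpoint, and every segment is used
twice. The construction is related to derandomized squaring~\cite{RV05}, the
solver of Peng and Spielman~\cite{PS14}, and walk stitching~\cite{LMOS20}. We
evaluate segments lazily, so a particle crosses the discovered set in
logarithmic amortized time.

These trajectories are highly dependent. The main work is to show that their
averages are nevertheless accurate, with a number of segments per edge that
depends only on $\alpha$. We cannot take a union bound over vertices, since it
would cost $\log(1/\eps)$. Instead we control the expected volume of the
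failures and repair them by ordinary pushes. The proof combines exchangeable
pairs~\cite{MJCFT14}, a resistance bound along paths as in~\cite{KS16}, and an
entropy estimate in the spirit of~\cite{BDKY15}. The same segments also solve
our linear systems, so Theorem~\ref{thm:main} uses no external solver.

\stitle{AI Declaration.} This paper was written by an AI system. Its proofs
have not been checked by a human reader.

\section{Preliminaries}

The graph $G=(V,E)$ is finite, simple and undirected, with no isolated
vertices. It has adjacency matrix $A$, degree vector $\dd$ and degree matrix
$D$, and $\vol(S)=\sum_{v\in S}d_v$. Put $P=AD^{-1}$ and
$M=M_\alpha=D-(1-\alpha)A$, so that $\pi_s=\alpha DM^{-1}\es$. Degree and
neighbor queries, real arithmetic (including square roots and exponentials),
random draws and hash table operations have unit cost. The letter $C$ denotes
an absolute constant that may change between occurrences.

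Since $M^{-1}\ge0$ entrywise and $M\one=\alpha\dd$, the residual $r=\es-Mx$
satisfies
\begin{equation}\label{eq:cert}
 \pi_s-\alpha Dx=\alpha DM^{-1}r,\qquad\text{and}\qquad
 0\le r\le\eps\dd\ \Longrightarrow\ 0\le\pi_s-\alpha Dx\le\eps\dd .
\end{equation}
For $\alpha>1/2$, Push finds such an $x$ in $O(1/\eps)$ time, with support
volume at most $2/\eps$~\cite{ACL07}.

\stitle{The obstacle problem.}
Fix $b\ge0$. A vector $w\ge0$ is a \emph{subsolution for $b$} if $b-Mw\ge\dd$
on $\supp w$. For $Y\subseteq V$, let $x^Y$ minimize
$\frac12x^{\mathsf T}Mx-(b-\dd)^{\mathsf T}x$ over vectors $x\ge0$ supported in
$Y$. Then $b-Mx^Y\le\dd$ on $Y$, with equality on $\supp x^Y$. This is a
rescaling of $\ell_1$-regularized PageRank~\cite{FRSCM19}, and a discounted
version of the divisible sandpile~\cite{LP09}.

\begin{lemma}\label{lem:sub}
Let $w$ be a subsolution for $b$.
\begin{enumerate}
\item We have $b-Mw\ge0$ and $\vol(\supp w)\le\norm{b-Mw}_1\le\norm b_1$.
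\item For every constant $h\ge0$, the vector $(w-h)_+$ is a subsolution for $b$.
\item If $x\ge0$ and $b-Mx\le\dd$ on $\supp w$, then $w\le x$.
\end{enumerate}
In particular $x^Y$ increases with $Y$, and $x^Y\le8/\alpha$ if $b\le8\dd$.
\end{lemma}
\begin{proof}
Off the support, $Mw\le0$. Also $\one^{\mathsf T}Mw\ge0$, which proves (1).
Where $w>h$, we have $M(w-h)_+\le Mw-h\alpha\dd$, which proves (2). At a
positive maximum of $w-x$ we would have $M(w-x)>0$, contrary to the hypotheses
of (3). For the last bound, take $x=(8/\alpha)\one$.
\end{proof}

\begin{lemma}[{\cite[Lemma 4.3]{MJCFT14}}]\label{lem:stein}
Let $X,X'$ be the values of a bounded function with values in the symmetric
$n\times n$ matrices at an exchangeable pair $Z,Z'$. Suppose that
$\E[X-X'\mid Z]=pX$ for some $p\in(0,1]$, and that
$\E[(X-X')^2\mid Z]\preceq2pvI$. Then
$\E\tr e^{\theta X}\le ne^{v\theta^2/2}$ for all real $\theta$.
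\end{lemma}

Taking $\theta=\pm\delta/v$ shows that the expected number of eigenvalues of
$X$ outside $[-\delta,\delta]$ is at most $2ne^{-\delta^2/(2v)}$.

\section{The $O(\eps^{-1}\log^c(1/\alpha))$ algorithm}\label{sec:alg}

Assume $\alpha\le1/2$. Put $T=1/\alpha$ and $\Lambda=\log_2(2T)$. The notation
$O^*$ hides a fixed power of $\Lambda$ and has no other hidden dependence.

\begin{theorem}\label{thm:alpha}
Algorithm~\ref{alg:main} returns $x\ge0$ with $0\le\es-Mx\le\eps\dd$ and
$\vol(\supp x)\le16/\eps$. Its expected time is $O^*(1/\eps)$.
\end{theorem}

We state three guarantees, Lemmas~\ref{lem:acc}, \ref{lem:disc}
and~\ref{lem:solve}, and derive the theorem from them. Their proofs are in
Section~\ref{sec:proofs}.

\subsection{Making long walks inexpensive}

Let $K$ be even. Give each vertex $v$ a set of $Kd_v$ \emph{slots}: $K/2$ for
each incident edge, and $Kd_v/2$ loop slots. The involution $\sigma_0$ fixes
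the loop slots and exchanges the $i$th slots at the two ends of each edge. For
$j\ge0$, the involution $\rho_j$ pairs the slots at each vertex by a uniformly
random perfect matching. All these matchings are independent. Define
\[
 \sigma_{j+1}=\sigma_j\rho_j\sigma_j .
\]
The level-$0$ \emph{strand} of a slot $\omega$ is the step from $\omega$ to
$\sigma_0\omega$. Its level-$(j+1)$ strand is its level-$j$ strand followed by
that of $\omega^+=\rho_j\sigma_j\omega$. Thus a level-$j$ strand is a walk of
$2^j$ steps, and the strand of $\sigma_j\omega$ is its reversal.

We regard a function on vertices as a function on slots. For functions on
slots, write $\int\phi=K^{-1}\sum_\omega\phi(\omega)$,
$\langle\phi,\psi\rangle=\int\phi\psi$ and $\norm\phi^2=\int\phi^2$. Let
$\bar\phi$ be the average of $\phi$ at each vertex. Note that
$\int\one_F=\vol(F)$.

\begin{definition}
A \emph{game} consists of a set $S\subseteq V$, a time scale $t\ge2$, edge
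weights $\beta_{uv}\in[0,1]$ that vanish unless $u,v\in S$, and a reward $a_0$
on the slots at $S$. Put $\lambda=1-1/t$. Let $\beta_0$ equal
$\lambda\beta_{uv}$ on the slots of an edge $uv$, equal $\lambda$ on the loop
slots at $S$, and vanish elsewhere. We require $|a_0|\le1-\beta_0$.
\end{definition}

Here $\beta_0$ is the probability of surviving a step. All functions associated
with a game are extended by zero outside $S$. The survival probability and the
reward of a strand are
\[
 \beta_{j+1}(\omega)=\beta_j(\omega)\beta_j(\omega^+),\qquad
 a_{j+1}(\omega)=a_j(\omega)+\beta_j(\omega)a_j(\omega^+).
\]
Put $U_j\phi=\beta_j\cdot(\phi\circ\sigma_j)$. For a function $\phi$ on $S$,
put $W_j\phi=\overline{U_j\phi}$. The \emph{value} of the game is the solution
of $y=\bar a_0+W_0y$. It is the expected reward of a true lazy random walk, and
we estimate it by $\hat y=\bar a_J$.

\begin{lemma}[Accuracy of strands]\label{lem:acc}
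There is an even constant $C_0$ with the following property. Let $\ell\ge2$ be
an integer with $t\le2^\ell$, and put $K=C_0\ell^6$ and
$J=\lceil\log_2(2t\ell)\rceil$. Fix a game and a set $F\subseteq S$
independently of the matchings, and put $h_0=a_0+U_0y-y$. Then $|\hat y|\le1$,
and
\begin{align}
 \E\norm{\hat y-y}^2&\le\ell^{-3}t\norm{h_0}^2+2^{-\ell}\vol(S),\label{eq:var}\\
 \bigl|\E\langle\one_F,\hat y-y\rangle\bigr|&\le\ell^{-3}\vol(F)+2^{-\ell}\vol(S).\label{eq:bias}
\end{align}
\end{lemma}

We use \eqref{eq:bias} for discovery and \eqref{eq:var} for linear systems.

\subsection{Discovering vertices with particles}

A \emph{particle} is a pair $(\xi,i)$ of a slot and an integer $0\le i\le2^J$.
Its \emph{route} starts at the vertex of $\xi$ and is defined as follows. While
$i>0$, let $2^j$ be the largest power of two dividing $i$, traverse the
level-$j$ strand of $\rho_j\xi$, and replace $(\xi,i)$ by
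$(\sigma_j\rho_j\xi,\,i-2^j)$.

In Algorithm~\ref{alg:disc}, a particle that reaches an undiscovered vertex
leaves a coin there. A vertex is discovered once its coins pay for reading its
adjacency list. The constant $C_1$ is sufficiently large.

\begin{algorithm}[H]
\caption{\textsc{Discover}$(r,\tau,N)$}\label{alg:disc}
Set $\ell=4\lceil\log_2(3T^3)\rceil$ and $t=2\tau$; take $K,J$ from
Lemma~\ref{lem:acc}; $H\leftarrow\varnothing$\;
\For{$8\ell^2$ rounds}{
 Use fresh matchings $\rho_0,\dots,\rho_J$, generated when first needed\;
 \For{$\lceil C_1\ell^3N\rceil$ independent particles, one at a time}{
  Draw $v$ with probability $r_v/\norm r_1$, a uniform slot $\xi$ at $v$, and a
  uniform $i\in\{0,\dots,2^J\}$\;
  \If{the route of $(\xi,i)$ has a vertex outside $H$}{
   Give a coin to the first such vertex $u$; if $u$ now has $d_u$ coins, add it
   to $H$\;}
 }
}
\Return $H$\;
\end{algorithm}

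\begin{lemma}[Discovery]\label{lem:disc}
Let $0\ne r\ge0$, $N\ge\max\{1,\norm r_1\}$ and $1\le\tau\le32T$. Then
\textsc{Discover} can be implemented in $O^*(N)+O(|\supp r|)$ time, and
$\vol(H)=O^*(N)$. Every fixed subsolution $w\le\tau$ for $r$ satisfies
\[
 \E\vol(\{w>\tau/4\}\setminus H)\le N/T^3 .
\]
\end{lemma}

The algorithm does not know $w$. This lets us apply the lemma to the part of
the solution that has not yet been computed.

\subsection{Solving on the discovered set}

The obstacle problem on an explicit graph can be solved in nearly linear
time~\cite{CPW21}. We need a version without logarithms of the graph size, for
which additive error suffices.

\begin{lemma}[Restricted solve]\label{lem:solve}
Given $0\le b\le8\dd$ and $H\subseteq V$, a Las Vegas procedure
\textsc{Solve}$(b,H)$ finds a subsolution $z$ for $b$, supported in $H$, with
$z\ge x^H-1$. Its expected time is $O^*(\vol(H))$.
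\end{lemma}

\subsection{The complete algorithm}

Each call to \textsc{Halve} reduces the residual threshold by a factor of two.
It discovers the level sets of the obstacle solution from the top down, and
then uses pushes to repair what discovery missed.

\begin{algorithm}[H]
\caption{Local PageRank computation}\label{alg:main}
\SetKwProg{Fn}{Procedure}{:}{}
$x\leftarrow0$\;
\For{$\theta=1/8,1/16,\dots$}{
 $x\leftarrow x+\theta\cdot\textsc{Halve}((\es-Mx)/\theta,\,1/\theta)$\;
 \lIf{$4\theta\le\eps$}{\Return $x$}
}
\Fn{\textnormal{\textsc{Halve}}$(b,N)$}{
 $H\leftarrow\varnothing$; $z\leftarrow0$\;
 \For{$\tau=2^{\lceil\log_2(8T)\rceil},\dots,8,4,2$}{
  $H\leftarrow H\cup\textsc{Discover}(b-Mz,2\tau,N)$\;
  $z\leftarrow\textsc{Solve}(b,H)$\;
 }
 \lWhile{some $v$ has $(b-Mz)_v>4d_v$}{$z_v\leftarrow z_v+1$}
 \Return $z$\;
}
\end{algorithm}

\subsection{Analysis}

\begin{lemma}\label{lem:halve}
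Let $N\ge1$, $0\le b\le8\dd$, $0<\norm b_1\le N$ and $|\supp b|=O(N)$. Then
\textsc{Halve} returns a subsolution $z$ for $b$ with $b-Mz\le4\dd$, in
$O^*(N)$ expected time.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sub}(1), each residual passed to \textsc{Discover} is
nonnegative and nonzero, and has mass at most $N$ and $O(N)$ nonzero entries.
The for loop has $O(\Lambda)$ iterations, so it costs $O^*(N)$ in expectation.

For the analysis, we maintain a set $Z$ of missed vertices such that, at the
start of the iteration with parameter $\tau$,
\begin{equation}\label{eq:inv}
 \{x^{V\setminus Z}>\tau\}\subseteq H .
\end{equation}
Initially this holds with $Z=\varnothing$, because $x^V\le8T$. Given
\eqref{eq:inv}, the subsolution $(x^{V\setminus Z}-\tau)_+$ is supported in
$H$. It is therefore at most $x^H\le z+1$, and so
\[
 w:=(x^{V\setminus Z}-z)_+\le\tau+1\le2\tau .
\]
On $\supp w$ we have $Mw\le Mx^{V\setminus Z}-Mz=(b-Mz)-\dd$. Hence $w$ is a
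subsolution for $b-Mz$, and it is determined before \textsc{Discover} is
called.

After that call, add $\{w>\tau/2\}\setminus H$ to $Z$. By Lemma~\ref{lem:disc},
this adds expected volume at most $N/T^3$. Outside $H$, the vector $w$ agrees
with the old $x^{V\setminus Z}$. The new $x^{V\setminus Z}$ is no larger and
vanishes on $Z$, so \eqref{eq:inv} now holds for $\tau/2$.

After the loop, \eqref{eq:inv} holds with $\tau=1$. Thus
$x^{V\setminus Z}\le z+2$ and $\E\vol(Z)=O(\Lambda N/T^3)$. Put
$\Delta=x^V-x^{V\setminus Z}\ge0$. Since $z\le x^V$,
\[
 b-Mz\le\dd+M(x^V-z)\le\dd+D(x^V-z)\le3\dd+D\Delta .
\]
Outside $Z$ we have $M\Delta\le0$. This is immediate where $\Delta=0$, and it
follows from the optimality conditions where $\Delta>0$. On $Z$ we have
$M\Delta\le8T\dd$. Summing gives $\alpha\dd^{\mathsf T}\Delta\le8T\vol(Z)$, so
\[
 \norm{(b-Mz-3\dd)_+}_1\le8T^2\vol(Z).
\]
A step of the while loop at $v$ costs $O(d_v)$ using a queue. It keeps $z$ a
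subsolution and reduces the left side by at least $\alpha d_v$. The loop
therefore costs $O(T^3\vol(Z))$, which is $O^*(N)$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Before the call with parameter $\theta$, the residual lies between $0$ and
$8\theta\dd$ and has mass at most $1$. By Lemmas~\ref{lem:halve}
and~\ref{lem:sub}(1), the call lowers the upper bound to $4\theta\dd$ and adds
support volume at most $1/\theta$. In particular, the next residual has
$O(1/\theta)$ nonzero entries. The last $\theta$ is at least $\eps/8$, so the
values $1/\theta$ sum to less than $16/\eps$. This bounds both the volume and
the time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\alpha_0=\eps^2/128$. If $\alpha\ge\alpha_0$, use Push or
Theorem~\ref{thm:alpha}, together with \eqref{eq:cert}. In this range
$\log(2/\alpha)=O(\log(2/\eps))$.

If $\alpha<\alpha_0$, apply Theorem~\ref{thm:alpha} with parameters $\alpha_0$
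and $\eps/2$ to obtain $x$. It is supported in the component $V_s$ of $s$.
Summing $M_{\alpha_0}x\le\es$ over a superlevel set of $x$ shows that $x$
changes by at most $1/(1-\alpha_0)\le2$ across each edge. Let $m$ be the
minimum of $x$ on $V_s$, which can be found by scanning the support and its
neighbors. Then
\[
 0\le x-m\one_{V_s}\le2|\supp x|\le64/\eps .
\]
The vector $\tilde x=x+(\alpha_0/\alpha-1)m\one_{V_s}$ has the same support as
$x$, and
\[
 \es-M_\alpha\tilde x=(\es-M_{\alpha_0}x)+(\alpha_0-\alpha)A(x-m\one_{V_s}).
\]
Both terms on the right lie between $0$ and $\eps\dd/2$. Return
$\alpha D\tilde x$.
\end{proof}

\section{Extending the method to all diffusions}

Put $p_t=D^{-1}P^t\es$. We first find one set outside which every $p_t$ is
small. PPR controls only time averages of $p_t$, so we need the following
lemma.

\begin{lemma}\label{lem:time}
Let $0<\eta\le1/2$. If $\pi_s(u)\le\eta d_u$ for every $\alpha$, then
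$p_t(u)\le C\eta\log^2(1/\eta)$ for every $t$.
\end{lemma}
\begin{proof}
Taking $\alpha=1/(2k)$ gives $\sum_{i<k}p_i(u)\le4k\eta$ for every $k\ge1$. Put
$n=\lceil\log_2(1/\eta)\rceil$, and write $t=2k+e$ with $e\in\{0,1\}$. If
$k<4n^2$, this bound on the sum already proves the claim. Assume $k\ge4n^2$.

By the spectral theorem, $p_i(u)=\sum_jc_j\mu_j^i$ with $\mu_j\in[-1,1]$ and
$\sum_j|c_j|\le1$. The entire function
\[
 f(\zeta)=\sum_{\mu_j\ne0}c_j\mu_j^e(\mu_j^2)^\zeta
\]
is bounded by $1$ for $\operatorname{Re}\zeta\ge0$, and $f(i)=p_{2i+e}(u)$ for
positive integers $i$. By Cauchy's estimates, its Taylor polynomial $g$ of
degree $n$ at $k$ is within $\eta$ of $f$ on $[k/2,3k/2]$.

Let $m$ be the maximum of $|g|$ on this interval. Markov's inequality for
polynomials gives $|g'|\le2n^2m/k$ there, so $|g|\ge m/2$ at $k/(8n^2)$ or more
of its integers. Hence
\[
 \frac k{8n^2}\Bigl(\frac m2-\eta\Bigr)\le\sum_{i\le3k+1}p_i(u)\le20k\eta .
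\]
It follows that $p_t(u)\le m+\eta\le Cn^2\eta$.
\end{proof}

On that set we use rational approximation together with linear solves, as
Orecchia, Sachdeva, and Vishnoi~\cite{OSV12} did for the matrix exponential.
The classical Takenaka--Malmquist functions handle all $t$ simultaneously.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Localization.}
Put $\eta=\eps/(C\log^2(2/\eps))$. Apply Theorem~\ref{thm:alpha} with
parameters $\alpha_0=\eta^2/128$ and $\eta/2$, and let $H$ be the support of
the output $x$. For every $\alpha$, some vector supported on $H$ has residual
at most $\eta\dd$. For $\alpha\ge\alpha_0$ we may take $x$, since
$M_\alpha x\ge M_{\alpha_0}x$. For $\alpha<\alpha_0$ take $\tilde x$ from the
proof of Theorem~\ref{thm:main}. By \eqref{eq:cert} and Lemma~\ref{lem:time},
$p_t\le\eps/2$ outside $H$ for all $t$.

Let $p_t^H$ be the analogue of $p_t$ for the walk killed outside $H$. On $H$,
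the difference $p_t-p_t^H$ starts at zero and evolves by averaging over
neighbors. Hence $0\le p_t-p_t^H\le\eps/2$ everywhere. On $H$ we have
$p_t^H=D^{-1/2}\mathcal A^tv$, where $\mathcal A=D^{-1/2}A_{HH}D^{-1/2}$ and
$v=D^{-1/2}\es|_H$. It suffices to approximate $\mathcal A^tv$ within $\eps/2$
in Euclidean norm and multiply by $D^{1/2}$.

The matrix $\mathcal A$ has an eigenvalue $\pm1$ only if $H=V_s$. In that case
the eigenvectors are $D^{1/2}\one$ and, if $V_s$ is bipartite, its signed
version. Split off these components of $v$, with coefficients $1$ and $(-1)^t$.
All other eigenvalues satisfy $|\mu|\le1-1/(4\vol(H)^2)$, by the standard path
bound on the spectral gap applied to $G$ and its bipartite double cover. Fix
$\nu=(\eps/2)^{C}$ smaller than this gap.

\emph{Approximation.}
Let $\kappa_1,\kappa_2,\dots$ list the numbers $\pm(1-2^{-i})$ for
$0\le i\le\lceil\log_2(1/\nu)\rceil$, each repeated
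$m=\lceil\log_2(4/(\eps\nu))\rceil$ times. Define
\[
 b_k(\zeta)=\frac{\zeta-\kappa_k}{1-\kappa_k\zeta},\qquad
 \varphi_k(\zeta)=\frac{\sqrt{1-\kappa_k^2}}{1-\kappa_k\zeta}\prod_{i<k}b_i(\zeta),\qquad
 B=\prod_kb_k .
\]
For $|\mu|\le1-\nu$, all factors satisfy $|b_k(\mu)|\le1$, and at least $m$ of
them are at most $1/2$ in absolute value. So $|B(\mu)|\le2^{-m}$. The identity
\[
 1-b_k(\zeta)b_k(\mu)=\frac{(1-\kappa_k^2)(1-\zeta\mu)}{(1-\kappa_k\zeta)(1-\kappa_k\mu)}
\]
telescopes to
\[
 \frac1{1-\zeta\mu}=\sum_k\varphi_k(\zeta)\varphi_k(\mu)+\frac{B(\zeta)B(\mu)}{1-\zeta\mu}.
\]
Let $\gamma_k(t)$ be the coefficient of $\zeta^t$ in $\varphi_k(\zeta)$. Since
$|B|=1$ on the unit circle, comparing coefficients gives
\[
 \Bigl|\mu^t-\sum_k\gamma_k(t)\varphi_k(\mu)\Bigr|\le2^{-m}/\nu\le\eps/4
 \qquad\text{for all }t\ge0 .
\]
We therefore take $v_k=D^{1/2}\varphi_k(\mathcal A)v$.

\emph{Computation.}
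Each $\varphi_k$ has norm $1$ on the unit circle, so $|\gamma_k(t)|\le1$. Each
$b_k(\mathcal A)$ is a contraction. Thus $O(q)$ solves with the diagonally
dominant matrices $D_{HH}-\kappa_kA_{HH}$, each to accuracy $(\eps/2)^{O(1)}$,
contribute error at most $\eps/4$. The solver of~\cite{ST14} reaches relative
energy error $\delta$ on a symmetric diagonally dominant system with $n$
nonzeros in $n\log^{O(1)}n\log(1/\delta)$ expected time. We check each residual
and repeat the solve if it fails.

Finally, $\gamma_k(t)$ satisfies a linear recurrence of order at most $q$, so
it can be computed by repeated squaring. For PPR the averaged coefficient is
$\sum_t\alpha(1-\alpha)^t\gamma_k(t)=\alpha\varphi_k(1-\alpha)$.
\end{proof}

\section{Proofs of the three guarantees}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:acc}}

The notation $y$, $z$ and $g$ below is local to this subsection. Induction
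gives $\beta_j\circ\sigma_j=\beta_j\le\lambda^{2^j}$ and $|a_j|\le1-\beta_j$.
So $U_j$ and $W_j$ are self-adjoint, with norm at most $\lambda^{2^j}$. Put
\[
 y_j=(I-W_j)^{-1}\bar a_j,\qquad \En_j(\phi)=\langle\phi,(I-W_j)\phi\rangle .
\]
Then $y_0$ is the value of the game, $|y_j|\le1$, and
$|y_J-\hat y|\le\lambda^{2^J}\le e^{-2\ell}$. Note that $J\le3\ell$. We will
compare $y_{j+1}$ with $y_j$.

Fix $j<J$, condition on $\rho_0,\dots,\rho_{j-1}$, and omit the index $j$ from
$\rho,\sigma,\beta,a,U$. For a fixed function $\psi$ on slots, at a vertex $v$
we have
\begin{equation}\label{eq:mean}
 \E[\psi\circ\rho]=\bar\psi-\frac{\psi-\bar\psi}{Kd_v-1}.
\end{equation}
For a function $\phi$ on $S$ and a slot $\omega$, put
$\nabla_\omega\phi=(U\phi)(\omega)-\phi(\omega)$ and
\[
 q_\omega(\phi)=\beta(\omega)(\phi(\sigma\omega)-\phi(\omega))^2+(1-\beta(\omega))\phi(\omega)^2 .
\]
Convexity gives $(\nabla_\omega\phi)^2\le q_\omega(\phi)$, and expanding gives
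$\int q_\omega(\phi)\le2\En_j(\phi)$. We identify quadratic forms with
self-adjoint operators.

A \emph{switch} at $\omega$ chooses $\omega'$ uniformly among the other slots
at the same vertex. It forms $\rho'$ from $\rho$ by pairing $\omega$ with
$\omega'$ and $\rho\omega$ with $\rho\omega'$, with no change if
$\omega'=\rho\omega$. Put $Q=\{\omega,\rho\omega,\omega',\rho\omega'\}$. The
map $(\rho,\omega')\mapsto(\rho',\rho\omega)$ is an involution that preserves
$Q$, so $(\rho,\rho')$ is exchangeable. If $\omega$ is uniform at its vertex,
then so is each of the four listed slots, conditionally on $\rho$.

Call a slot $\omega$ at $S$ \emph{bad} if $q_\omega(\phi)>100\En_{j+1}(\phi)$
for some $\phi$. Let $\delta_j$ be the conditional expectation of
$\int\one_{\rm bad}$.

\begin{lemma}[Few slots are bad]\label{lem:bad}
If $C_0$ is large enough, then $\E\delta_j\le\delta_*:=2^{-20\ell}\vol(S)/C_0$.
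\end{lemma}
\begin{proof}
\emph{A deterministic bound.}
Put $R_j=(2^{-j}(I-W_0)^{-1}+2I)^{-1}$. Then $R_j\preceq R_{j+1}\preceq I/2$,
and
\[
 R_j(\phi)=\min_{\phi_1+\phi_2=\phi}\bigl(2^j\En_0(\phi_1)+\tfrac12\norm{\phi_2}^2\bigr).
\]
Each level-$0$ step has at least $K/2$ identical copies. Therefore
$\sum_{uv\in E}(\phi_u-\phi_v)^2\le4\En_0(\phi)$, and
$(1-\beta_0(\xi))\phi(\xi)^2\le2\En_0(\phi)$ for every slot $\xi$.

Let $X_0,X_1,\dots$ be the vertices of the strand of $\omega$. Erasing loops
and applying Cauchy--Schwarz gives
$(\phi(X_i)-\phi(X_0))^2\le2^{j+2}\En_0(\phi)$. Let $p_i$ be the probability of
being killed on the step leaving $X_i$. Then $\sum_ip_i=1-\beta(\omega)$ and
$p_i\phi(X_i)^2\le2\En_0(\phi)$. Using
$\phi(X_0)^2\le2\phi(X_i)^2+2^{j+3}\En_0(\phi)$, we obtain
$q_\omega\le12\cdot2^j\En_0$. Also $q_\omega(\phi)\le2\norm\phi^2$. The formula
for $R_j$ now gives
\begin{equation}\label{eq:res}
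 q_\omega\preceq24R_j .
\end{equation}

\emph{Concentration at one level.}
We have $\langle\phi,W_{j+1}\phi\rangle=\langle U\phi,(U\phi)\circ\rho\rangle$.
By \eqref{eq:mean},
\[
 -(K-1)^{-1}I\preceq\E W_{j+1}\preceq W_j^2 .
\]
Put $B=R_j+I-W_j$ and $X=B^{-1/2}(W_{j+1}-\E W_{j+1})B^{-1/2}$. Let $X'$ result
from a switch at a uniformly chosen one of the $n=K\vol(S)$ slots at $S$.

At a vertex $v$, a matched pair is broken by $4(Kd_v-2)$ choices of
$(\omega,\omega')$, and an unmatched pair is created by $4$ choices. Each
choice has probability $1/(n(Kd_v-1))$. As $X$ is affine in the permutation
matrix of $\rho$, it follows that $\E[X-X'\mid\rho]=(4/n)X$.

A switch changes $\langle\phi,W_{j+1}\phi\rangle$ by
\[
 K^{-1}\sum_{\xi\in Q}\nabla_\xi\phi\,(\nabla_{\rho'\xi}\phi-\nabla_{\rho\xi}\phi).
\]
Thus $\pm(X-X')\preceq\Sigma:=2K^{-1}\sum_{\xi\in Q}B^{-1/2}q_\xi B^{-1/2}$. By
\eqref{eq:res}, $\norm\Sigma\le192/K$. Writing
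$X-X'=\Sigma^{1/2}Y\Sigma^{1/2}$ with $\norm Y\le1$ shows that
$(X-X')^2\preceq(192/K)\Sigma$. Since $\int q_\xi\preceq2B$, we have
$\E[\Sigma\mid\rho]\preceq(16/n)I$. So Lemma~\ref{lem:stein} applies with
$v=384/K$.

Put $\delta=1/(12J)$, and let $n_j$ count the eigenvalues of $X$ outside
$[-\delta,\delta]$. Then $\E n_j\le2|S|e^{-K/(CJ^2)}$.

\emph{Induction over the levels.}
Write $Y\succeq_kY'$ if $Y\succeq Y'$ on some subspace of codimension at most
$k$. Codimensions add when such inequalities are added or chained. For positive
definite operators, inversion reverses the relation, by simultaneous
diagonalization. Put $k_0=0$ and $k_{j+1}=3k_j+n_j$. We claim that
\[
 I-W_j\succeq_{k_j}(1-3j\delta)R_j,\qquad W_j\succeq_{k_j}-I/2 .
\]
This holds at level $0$, where the loops make $W_0\succeq0$. Assume it at level
$j$. The identities
\[
 (I-W_j^2)^{-1}=\tfrac12(I-W_j)^{-1}+\tfrac12(I+W_j)^{-1},\qquad
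 R_{j+1}^{-1}=\tfrac12R_j^{-1}+I
\]
give $I-W_j^2\succeq_{2k_j}(1-3j\delta)R_{j+1}$. Also
$2(I-W_j^2)\succeq_{k_j}I-W_j$. Hence
\[
 I-W_{j+1}\succeq_{n_j}I-W_j^2-\delta B
 \succeq_{k_j}(1-2\delta)(I-W_j^2)-\delta R_{j+1}
 \succeq_{2k_j}(1-3(j+1)\delta)R_{j+1}.
\]
Since $B\preceq5I/2$, we also have $W_{j+1}\succeq_{n_j}-I/2$. This proves the
claim.

\emph{Counting bad slots.}
The claim gives $2R_j^{-1}\succeq_{k_{j+1}}(I-W_{j+1})^{-1}$, and the right
side is at most $tI$. Thus
\[
 (I-W_{j+1})^{-1}\preceq2R_j^{-1}+t\Pi
\]
for an orthogonal projection $\Pi$ of rank at most $k_{j+1}$. Together with
\eqref{eq:res}, this gives $q_\omega\le(48+t\tr(\Pi q_\omega))\En_{j+1}$. Since
$\int\tr(\Pi q_\omega)\le4k_{j+1}$, we get $\int\one_{\rm bad}\le tk_{j+1}$.
Its expectation is at most $t3^J|S|e^{-K/(CJ^2)}\le\delta_*$.
\end{proof}

Now put $y=y_{j+1}$, $z=a+Uy$ and $z^+=a+U(z\circ\rho)$. Then
$z^+=a_{j+1}+U_{j+1}y$, so $y=\overline{z^+}$. All three functions are bounded
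by $1$. The function $z$ depends on $\rho$, and the next lemma bounds the
effect of this dependence.

\begin{lemma}[Switching]\label{lem:switch}
Fix functions $g,\chi$ on the slots at $S$, with $0\le g\le t$, $|\chi|\le t$
and $\bar\chi=0$. Put
\[
 \mathcal I=\int\frac{\chi^2}{g+\bar g},\qquad
 \mathcal V=\E\int g\,(z\circ\rho-z)^2,
\]
where $0/0=0$. For $k\in\{1,2\}$,
\[
 \Bigl|\E\int\chi\,(z\circ\rho)^k\Bigr|\le\frac CK(\mathcal I+\mathcal V)+Ct\delta_j .
\]
\end{lemma}
\begin{proof}
Primes denote quantities after a switch at $\omega$, and $\osc$ is the
oscillation of $z$ on $Q$. Let $\mathcal B$ be the event that $Q$ contains a
slot that is bad for $\rho'$. By exchangeability,
$\int\Pr[\mathcal B]\le4\delta_j$. We first show that
\begin{equation}\label{eq:stable}
 \norm{z'-z}_\infty\le CK^{-1}\osc+2\cdot\one_{\mathcal B}.
\end{equation}

The function $\zeta=z\circ\rho'-z\circ\rho$ is supported on $Q$, sums to zero,
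and is bounded by $\osc$. Subtracting the equations for $y$ and $y'$ gives
$(I-W'_{j+1})(y'-y)=\overline{U\zeta}$. Let
$\mathcal G(\cdot,u)=(I-W'_{j+1})^{-1}\one_u/d_u$ be the symmetric Green
kernel. Then
\[
 (y'-y)(u)=K^{-1}\sum_{\xi\in Q}\zeta(\xi)\,\nabla_\xi\mathcal G(\cdot,u).
\]
Suppose the strand of $\xi$ runs from $v$ to $v'$ and $\xi$ is not bad for
$\rho'$. The maximum principle gives
\[
 0\le\mathcal G(v,u)\le\mathcal G(v,v)=\max_\phi\frac{\phi_v^2}{\En'_{j+1}(\phi)},\qquad
 |\mathcal G(v,u)-\mathcal G(v',u)|\le\max_\phi\frac{(\phi_v-\phi_{v'})^2}{\En'_{j+1}(\phi)} .
\]
Multiplied by $1-\beta(\xi)$ and $\beta(\xi)$ respectively, these maxima are at
most $100$. Hence $|\nabla_\xi\mathcal G(\cdot,u)|\le200$, which proves
\eqref{eq:stable}.

By exchangeability, $\E z(\rho\omega)^k=\E z'(\omega')^k$. Replace $z'$ by $z$
using \eqref{eq:stable}. For fixed $\rho$, the mean of $z(\omega')^k$ differs
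from the vertex average $\overline{z^k}$ by at most $2K^{-1}\E_{\omega'}\osc$.
That average integrates to zero against $\chi$. Therefore
\[
 \Bigl|\E\int\chi\,(z\circ\rho)^k\Bigr|
 \le\frac CK\int|\chi|\,\E\osc+Ct\delta_j
 \le\frac CK(\mathcal I+\mathcal O)+Ct\delta_j,
\]
where $\mathcal O=\int(g+\bar g)\,\E\osc^2$.

It remains to bound $\mathcal O$. Put
$\mathcal W=\int g\,\E(z(\omega')-z(\omega))^2$. Comparing each slot of $Q$
with $\omega$ gives $\int g\,\E\osc^2\le2\mathcal V+4\mathcal W$. For fixed
$\rho$, the mean of $\osc^2$ over $\omega,\omega'$ at a vertex is at most $8$
times the variance of $z$ there. That variance is at most
$\E_{\omega'}(z(\omega')-z(\omega))^2$ for every $\omega$. So
$\int\bar g\,\E\osc^2\le8\mathcal W$, and
$\mathcal O\le2\mathcal V+12\mathcal W$.

Exchangeability also gives
$\mathcal V=\int g\,\E(z'(\omega')-z'(\omega))^2$. By \eqref{eq:stable},
$\mathcal W\le2\mathcal V+CK^{-2}\mathcal O+Ct\delta_j$. For large $K$ we
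conclude that $\mathcal O\le C\mathcal V+Ct\delta_j$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:var}]
Put $h=h_j=a_j+U_jy_j-y_j$, so that $\bar h=0$ and $|h|\le2$. Put
$\Delta=y_{j+1}-y_j$. Substituting $z=y_j+h+U\Delta$ into $z^+$ gives
\begin{equation}\label{eq:h}
 h_{j+1}=h+U(h\circ\rho)+(U_{j+1}\Delta-\Delta).
\end{equation}
Taking vertex averages yields $(I-W_{j+1})\Delta=\overline{U(h\circ\rho)}$, and
hence
\[
 \En_{j+1}(\Delta)=\langle h,(U\Delta)\circ\rho\rangle
 =\langle h,z\circ\rho\rangle-\langle h,h\circ\rho\rangle .
\]
Expanding squares shows that $\norm{(U\Delta)\circ\rho-U\Delta}^2$ and
$\norm{U_{j+1}\Delta-\Delta}^2$ are each at most $2\En_{j+1}(\Delta)$. In
particular, $\norm{z\circ\rho-z}^2\le8\norm h^2+4\En_{j+1}(\Delta)$.

Apply Lemma~\ref{lem:switch} with $g=\one_S$, $\chi=h$ and $k=1$, and use
\eqref{eq:mean} for $\langle h,h\circ\rho\rangle$. Absorb the energy term into
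the left side and remove the conditioning. With $e_j^2=\E\norm{h_j}^2$, we get
\[
 \E\En_{j+1}(\Delta)\le Ce_j^2/K+Ct\delta_* .
\]
By \eqref{eq:mean}, $\E\norm{h+U(h\circ\rho)}^2\le(2+2/(K-1))e_j^2$. Thus
\eqref{eq:h} gives
\[
 e_{j+1}\le(\sqrt2+CK^{-1/2})e_j+C\sqrt{t\delta_*}.
\]
Since $K\ge J^2$, it follows that $e_j^2\le C2^j(e_0^2+t\delta_*)$. Also
\[
 \En_{j+1}(\Delta)\ge(1-\lambda^{2^j})\norm\Delta^2\ge2^{j-J-1}\norm\Delta^2 .
\]
Summing over the levels gives
$\E\norm{y_J-y_0}^2\le CJ^22^J(e_0^2/K+t\delta_*)$. Now $2^J<4t\ell$ and
$|y_J-\hat y|\le e^{-2\ell}$ imply \eqref{eq:var} for large $C_0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:bias}]
Put $f=\one_F$ and $m=\vol(F)$, and define
\[
 g_0=(I-W_j^2)^{-1}f,\qquad g=Ug_0,\qquad g_1=\bar g=W_jg_0,\qquad\chi=g-g_1 .
\]
These functions do not depend on $\rho$, and $0\le g_0,g,g_1\le t$. From
$g_0=f+W_jg_1$ we obtain
\begin{equation}\label{eq:mass}
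 \int(1-\beta)(g_0+g_1)=m,\qquad g_0+g_1=(I-W_j)^{-1}f .
\end{equation}
Also
\[
 \langle f,y\rangle=\langle g_0,z^+\rangle-\langle g_1,Uy\rangle
 =\langle g_0+g_1,a\rangle+\langle g,z\circ\rho\rangle-\langle g_1,z\rangle .
\]
The first term on the right is $\langle f,y_j\rangle$, and $g_1$ is invariant
under $\rho$. So
\begin{equation}\label{eq:step}
 \langle f,y_{j+1}-y_j\rangle=\int\chi\,(z\circ\rho).
\end{equation}
We bound the two quantities in Lemma~\ref{lem:switch}.

\emph{The quantity $\mathcal I$.}
The function $\Psi(u)=u\ln(et/u)$ is concave and increasing on $[0,t]$, with
$\Psi(0)=0$. We have
\[
 \int\Psi(g_1)-\int\Psi(g)=\int g\ln(g/\bar g)
 \ge\int(\sqrt g-\sqrt{\bar g})^2\ge\mathcal I/2 .
\]
Concavity gives $\int\Psi(g)\ge\int\beta\Psi(g_0)$ and
$\int\Psi(g_0)\ge\int\Psi(W_jg_1)\ge\int\beta\Psi(g_1)$. Consequently
\[
 \mathcal I/2\le\int(1-\beta)(\Psi(g_0)+\Psi(g_1)).
\]
The tangent at $4^{-\ell}$ gives $\Psi(u)\le3\ell u+4^{-\ell}$. By
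\eqref{eq:mass}, $\mathcal I\le6\ell m+4^{1-\ell}\vol(S)$.

\emph{The quantity $\mathcal V$.}
Since $|a|\le1-\beta$, we have $z=y\circ\sigma+O(1-\beta)$ and
$z^+=z\circ\rho\circ\sigma+O(1-\beta)$. By \eqref{eq:mass}, such errors
contribute $O(m)$ when integrated against $g_0$ or $g_1$. Thus
\begin{align*}
 \int g\,(z\circ\rho-z)^2&=\int g_0(z^+-y)^2+O(m)
   =\int g_0(z^+)^2-\int g_0y^2+O(m),\\
 \int g_0(z^+)^2&=\int g\,(z\circ\rho)^2+O(m),\\
 \int g_0y^2&=\int fy^2+\int g_1U(y^2)=\int g_1z^2+O(m).
\end{align*}
Hence $\mathcal V=\E\int\chi\,(z\circ\rho)^2+O(m)$. Lemma~\ref{lem:switch} with
$k=2$ now gives $\mathcal V\le C(m+\mathcal I+t\delta_j)$.

Apply the lemma with $k=1$ to \eqref{eq:step} and sum over $j$. This gives
\[
 |\E\langle f,y_J-y_0\rangle|\le\frac{CJ}K\bigl(\ell m+4^{-\ell}\vol(S)\bigr)+CJt\delta_* .
\]
Together with $|y_J-\hat y|\le e^{-2\ell}$, this proves \eqref{eq:bias} for
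large $C_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:disc}}

\begin{proof}
\emph{Running time.}
There are $O^*(N)$ particles, so $\vol(H)=O^*(N)$. Their starting vertices are
drawn from an alias table. In each round, store $\sigma_j\omega$ once its
strand has been found to lie in $H$. To traverse a strand, return the stored
value if there is one. Otherwise traverse its two halves recursively, and abort
at the first vertex outside $H$.

A call that does not find a stored value either stores a new one or is among
the at most $J+1$ calls active at an abort. Matchings are needed only at
vertices of $H$. A round therefore costs $O(JK\vol(H))$ plus $O(J)$ per
particle.

\emph{A game for a subsolution.}
Put $k_*=\ell/4\ge5$. For $0\le k\le k_*$, let $S_k=\{w>k\tau/\ell\}$. Fix
$k<k_*$, and put $S=S_k$ and $\phi=(w-k\tau/\ell)_+/(2\tau)\le1/2$. Let
$\varrho=r/\dd$ on $S$, and let $\varrho=0$ elsewhere. By Lemma~\ref{lem:sub},
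$\vol(S)\le N$ and
\begin{equation}\label{eq:phi}
 \phi_u\le\frac1{d_u}\sum_{v\sim u}\phi_v+\frac{\varrho_u-1}{2\tau}\qquad(u\in S).
\end{equation}
Consider the following game on $S$, with $t=2\tau$. An edge slot from $u\in S$
to $v$ has reward $a_{uv}=\min\{1,(\varrho_u+\varrho_v)/\tau\}$. Put
$\beta_{uv}=1-a_{uv}$ when $v\in S$. Loop slots have reward zero.

On a loop slot at $u$, we have $a_0+U_0\phi\ge\phi_u-1/(4\tau)$. On an edge
slot, we have $a_0+U_0\phi\ge\phi_v+a_{uv}/2-1/(4\tau)$. If $\varrho_u\le\tau$,
then \eqref{eq:phi} shows that the average over the edge slots at $u$ is at
least $\phi_u+1/(4\tau)$. If $\varrho_u>\tau$, every edge reward at $u$ is $1$,
and the same bound holds. Thus $\phi\le\bar a_0+W_0\phi$, and the value
satisfies $y\ge\phi$. In particular, $y\ge1/(2\ell)$ on $S_{k+1}$.

\emph{From rewards to particles.}
Fix the matchings. For a slot $\omega_0$, define
$\omega_i=\rho_{\nu(i)}\sigma_0\omega_{i-1}$, where $2^{\nu(i)}$ is the largest
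power of two dividing $i$. Let $X_i$ be the vertex of $\omega_i$. Then
$X_0,\dots,X_{2^J}$ is the level-$J$ strand of $\omega_0$. The map
$\omega_0\mapsto\omega_i$ is a bijection, and the particle $(\omega_i,i)$ has
route $X_i,\dots,X_0$. By the choice of rewards,
\[
 a_J(\omega_0)\le\frac2\tau\sum_{i=0}^{2^J}\varrho(X_i)\,\one[X_0,\dots,X_i\in S].
\]
The particle $(\omega_i,i)$ is drawn with probability at least
$\varrho(X_i)/((2^J+1)KN)$. Sum over the slots $\omega_0$ at $u$, and use
$2^J+1\le9\tau\ell$. The probability that a particle's full route lies in $S$
and ends at $u$ is then at least
\begin{equation}\label{eq:prob}
 \frac{d_u\hat y(u)}{18\ell N}.
\end{equation}

\emph{Progress in one round.}
Condition on the state at the start of a round, when the discovered set is
$H_0$. Put $F=S_{k+1}\setminus H_0$. By \eqref{eq:bias},
\[
 \E\langle\one_F,\hat y\rangle\ge\frac{\vol(F)}{4\ell}-2^{-\ell}N .
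\]
Since $\hat y\le1$, the vertices of $F$ with $\hat y\ge1/(8\ell)$ have expected
volume at least $\vol(F)/(8\ell)-2^{-\ell}N$.

Call $u\in F$ \emph{served} if at least $64\ell d_u$ particles of this round
have full routes that lie in $S$ and end at $u$. For large $C_1$, bound
\eqref{eq:prob} and Chebyshev's inequality show that a vertex with
$\hat y\ge1/(8\ell)$ is served with probability at least $1/2$.

If a served vertex is still undiscovered after the round, each of its particles
must have left a coin in $S\setminus H_0$. That set accepts at most
$\vol(S\setminus H_0)$ coins. So the served vertices that remain undiscovered
have volume at most $\vol(S\setminus H_0)/(64\ell)$. Writing $m_k(i)$ for
$\E\vol(S_k\setminus H)$ after $i$ rounds, we obtain
\[
 m_{k+1}(i+1)\le\Bigl(1-\frac1{16\ell}\Bigr)m_{k+1}(i)+\frac{m_k(i)}{64\ell}+2^{-\ell}N .
\]
Put $\Phi(i)=\sum_{k=1}^{k_*}2^km_k(i)$. Since $m_0\le N$ and
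$2^{k_*+1-\ell}\le1/(32\ell)$,
\[
 \Phi(i+1)\le\Bigl(1-\frac1{32\ell}\Bigr)\Phi(i)+\frac{2N}{32\ell}.
\]
Initially $\Phi\le2^{k_*+1}N$, so $\Phi(8\ell^2)\le3N$. Therefore
$m_{k_*}(8\ell^2)\le3N2^{-k_*}\le N/T^3$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:solve}}

We first solve linear systems. All vectors and matrices in this subsection are
restricted to $H$ unless stated otherwise.

\begin{lemma}\label{lem:linear}
Fix a constant $c_0$. Let $\Xi$ be diagonal with $0\le\Xi\le T^{c_0}D$, and let
$|f|\le T^{c_0}\dd$. In $O^*(\vol(H))$ expected time one can find $x$ with
$|f-(M_{HH}+\Xi)x|\le T^{-c_0}\dd$.
\end{lemma}
\begin{proof}
Put $\Gamma=(I+D^{-1}\Xi)^{1/2}$ and
$\beta_{uv}=(1-\alpha)/(\Gamma_u\Gamma_v)$ on the edges inside $H$. Let
$A_\beta$ be the weighted adjacency matrix, and put $L=(I-D^{-1}A_\beta)/2$.
Then $M_{HH}+\Xi=2\Gamma DL\Gamma$, so we must solve a system $Lx=g$. The
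operator $L$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with spectrum in
$[\alpha/2,1]$. Write $\norm\phi_L^2=\langle\phi,L\phi\rangle$. Every game on
$H$ with these weights has $W_0=\lambda(I-L)$.

\emph{One sweep.}
Let $t_0$ be the least power of two that is at least $32T$. Start with $u=0$.
For $t=t_0,t_0/2,\dots,2$, take the game with time scale $t$ and reward
$a_0=\lambda g+u/t$, and replace $u$ by $\hat y$, using fresh matchings.
Tabulating the strands level by level costs $O(JK\vol(H))$, since a strand that
leaves $H$ collects no further reward.

Each step increases $\norm u_\infty$ by at most $t\norm g_\infty$. Thus $|u|$
and $t|a_0|$ are at most $\mu:=2t_0\norm g_\infty$, and Lemma~\ref{lem:acc}
applies after dividing the rewards by $\mu$.

The value $y^{(t)}$ of the game satisfies
\[
 y^{(t)}-x=\mathcal R_t(u-x),\qquad \mathcal R_t=(I+(t-1)L)^{-1}.
\]
Define $y^{(1)}$ by the same formula, so that it is the final $u$. Spectral
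calculus gives
$\norm{\mathcal R_t\phi}_L\le\min\{\norm\phi_L,t^{-1/2}\norm\phi\}$. The reward
is constant at each vertex, so
\[
 \norm{h_0}^2=\norm{U_0y^{(t)}-\overline{U_0y^{(t)}}}^2
 \le\norm{\lambda^{-1}U_0y^{(t)}-y^{(t)}}^2\le2\norm{y^{(t)}}_L^2 .
\]
Put $e_t^2=\E\norm{y^{(t)}-x}_L^2$. Then $e_{t_0}\le\norm x_L/16$, and
\eqref{eq:var} gives
\[
 e_{t/2}\le e_t+2\ell^{-3/2}(\norm x_L+e_t)+\mu2^{-\ell/2}\vol(H)^{1/2}.
\]
For $\ell\ge\max\{200,\log_2t_0\}$ it follows that
\[
 e_1\le\norm x_L/4+2\ell\mu2^{-\ell/2}\vol(H)^{1/2}.
\]

\emph{Refinement.}
Perform $O(\Lambda)$ sweeps, each on the current residual. A sweep multiplies
$\norm g_\infty$ by at most $1+2t_0$, so $\mu\le2^{O(\Lambda^2)}$ throughout.
Take $\ell$ to be a sufficiently large multiple of $\lceil\Lambda\rceil^2$.
Initially $\norm x_L^2\le T^{O(1)}\vol(H)$. The final root mean square error is
therefore at most $T^{-c_1}\vol(H)^{1/2}$, for any constant $c_1$ we choose. By
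Cauchy--Schwarz, we can ensure that the residual $r$ of the original system has
$\E\norm r_1\le T^{-c_0-1}\vol(H)$.

Finally, while some $|r_v|>T^{-c_0}d_v$, update coordinate $v$ to make $r_v=0$.
This costs $O(d_v)$ and decreases $\norm r_1$ by at least
$\alpha T^{-c_0}d_v$. The expected cost of this loop is $O(\vol(H))$.
\end{proof}

We now replace the obstacle by an exponential penalty and follow its solution
with Newton steps that are small in $\ell_\infty$, in the spirit
of~\cite{CMTV17}.

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
For $x\in\mathbb R^H$ and $\mu>0$, define entrywise
\[
 \kappa=e^{-x/\mu},\qquad \Phi=D^{-1}(M_{HH}x-b)+1-\kappa .
\]
Call $(x,\mu)$ \emph{$\delta$-centered} if $|\Phi|\le\delta(\kappa+\alpha\mu)$.
The pair $(0,160T)$ is $1/20$-centered.

A $1/10$-centered pair has $x>-\mu$. Otherwise, at a minimum of $x$ we would
have $\kappa\ge e$ and
$\Phi\le1-\kappa-\alpha\mu<-(\kappa+\alpha\mu)/10$. In particular $\kappa\le e$.

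Starting from a $1/20$-centered pair with $\mu>\alpha/16$, divide $\mu$ by
$1+1/(C\Lambda)$. Each entry of $\kappa$ changes by at most
$(\kappa+\alpha\mu)/100$. This is clear if
$\kappa\le\min\{1,\alpha\mu/100\}$, and otherwise it follows from
$|\ln\kappa|=O(\Lambda)$. The new pair is therefore $1/10$-centered.

Put $\mathcal J=D^{-1}M_{HH}+\operatorname{diag}(\kappa/\mu)$.
Lemma~\ref{lem:linear} finds $h$ with $|\mathcal Jh+\Phi|\le\alpha\mu/100$.
Since $\mathcal J^{-1}\ge0$ and $\mathcal J(\mu\one)\ge\kappa+\alpha\mu$, we
have $|h|\le0.11\mu$. At $x+h$, the new value of $\Phi$ is
\[
 \Phi+\mathcal Jh-\kappa\,(e^{-h/\mu}-1+h/\mu).
\]
Its absolute value is at most $0.01\alpha\mu+0.007\kappa$, so $(x+h,\mu)$ is
$1/20$-centered.

After $O(\Lambda^2)$ steps we reach $\mu\le\alpha/16$. Return $z=(x-1/2)_+$,
extended by zero. Where $x>1/2$, we have $\kappa\le e^{-8T}\le\alpha/8$, and
thus
\[
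 D^{-1}(Mz-b)+1\le\kappa+\Phi-\alpha/2\le0 .
\]
So $z$ is a subsolution. On the other hand, $x+\mu\one\ge0$, and
\[
 D^{-1}(M_{HH}(x+\mu\one)-b)+1\ge\kappa+\Phi+\alpha\mu\ge0 .
\]
Lemma~\ref{lem:sub}(3) gives $x^H\le x+\mu\le z+1$ on $H$.
\end{proof}

\end{document}
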